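\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\title{Global stability criteria for the generalized TCP-RED model\\ via the ratio test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Congestion control by Random Early Detection (RED) can be modeled by an interval
mapping, and one would like its fixed point, when it exists, to attract every
orbit. Amig\'{o}, Duran, Gim\'{e}nez, Mart\'{\i}nez-Bonastre and Valero gave
sufficient conditions for this in a generalized RED model. They assume that the
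middle branch of the mapping is monotonic, or unimodal with a minimum, together
with bounds on its slope and on the averaging weight $w$. We give a single short
proof for all these cases. Every secant through the fixed point has slope at most
$1-w$, so convergence reduces to the ratio test. Under the same conditions, the
middle interval is invariant and attracted to the fixed point. All other orbits
converge too, except possibly when the mapping is discontinuous and $w$ takes one
boundary value. A cycle of period three shows that the published proviso for this
boundary case is insufficient, and we replace it by a necessary and sufficient one.
For continuous mappings the proof needs less: it is enough that the slope of the
middle branch exceed $-1$, or be nonnegative to the right of the fixed point.
\end{abstract}

\section{Introduction}
\label{sec-1}

A router running Random Early Detection (RED) \cite{Floyd1993} keeps a weighted
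average of its queue size and discards more packets as this average grows. Ranjan,
Abed and La \cite{Ranjan2004} described the resulting feedback loop by a mapping of
an interval with three branches, and found that it can oscillate or be chaotic. It
is therefore of practical interest to know for which settings the average queue
size settles at an equilibrium from every initial state.

Amig\'{o} et al.\ \cite{Amigo2020} studied this question after replacing the linear
drop law by a beta distribution function. Their main result is a set of global
stability criteria, formulated on the domain of the middle branch, the
\emph{core}. Theorems 16, 20 and 21 of \cite{Amigo2020} show that the fixed point
attracts the core when the middle branch is monotonic or unimodal with a minimum,
under bounds on the slope and on the averaging weight. Theorems 11 and 13 pass from
the core to the whole interval, and Theorems 23 and 24 refine the bounds for a
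convex branch. (We use the numbering of the arXiv version. Theorem 19 there, on the
Schwarzian derivative, is quoted from the literature and is not our subject.) The
proofs follow the orbits separately for each shape of the branch and each position
of the initial point, and turn to the second iterate when the orbits oscillate. The
review \cite{Amigo2021} restates the criteria and refers to \cite{Amigo2020} for
the proofs; we know of no other proof.

In this paper we derive all these criteria from one observation. The RED mapping is
an average of the identity and a nonincreasing function. Hence an orbit can fail to
converge only by jumping over the fixed point again and again. This observation
accounts both for the entry into the core and for the convergence inside it, with
no second iterates and no analysis of periodic orbits in the core. It also locates
one statement of \cite{Amigo2020} that cannot be proved as printed. Theorem 13
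there excludes only a cycle of period two through the endpoints of the core. When
the mapping is discontinuous and the weight takes one boundary value, longer cycles
can occur. We determine exactly when they do, and prove that theorem in every other
case.

The ideas involved are classical. Averaging with the identity goes back to
Krasnoselskii \cite{Krasnoselskii1955}. Hillam \cite{Hillam1975} proved monotone
convergence for $L$-Lipschitz interval mappings and weight $1/(1+L)$, and Borwein
and Borwein \cite{Borwein1991} treated larger weights by following the changes of
direction of the orbit. Khandani \cite{Khandani2022} proved Hillam's theorem from a
one-sided bound on secants through the fixed point. Comparing the graph with a line
of slope $-1$ is the simplest instance of the Lyapunov and enveloping methods of
population dynamics \cite{Fisher1979,Cull2005}. Finally, the estimates that keep
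orbits in the core are those of \cite{Amigo2020}, rearranged. None of these works
is used as a black box: the proofs below need only elementary calculus.

The paper is arranged as follows. Section \ref{sec-2} recalls the model, and
Section \ref{sec-3} contains the observation just described. The stability
criteria are proved in Section \ref{sec-4}, the main statement being Theorem
\ref{ThmMain}. Section \ref{sec-5} records which hypotheses can be dropped when
only global attraction is wanted. Section \ref{sec-6} gives two examples, and
Section \ref{sec-7} concludes.

\section{The generalized RED dynamical model}
\label{sec-2}

The state $q\in[0,B]$ is the average queue size in a buffer of size $B$. The
parameters are the averaging weight $0<w<1$, two levels
$0\leq q_{\min}<q_{\max}\leq B$, two exponents $\alpha,\beta>0$, and two constants
$A_1,A_2>0$ with $A_1<A_2+B$, which collect the network data and the maximum drop
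probability. Let $I_{\alpha,\beta}(z)$ be the beta distribution function, i.e., the
integral of $t^{\alpha-1}(1-t)^{\beta-1}$ over $[0,z]$ normalized by
$I_{\alpha,\beta}(1)=1$. Set
\begin{equation*}
G(q)=A_1\,I_{\alpha,\beta}\!\left(\frac{q-q_{\min}}{q_{\max}-q_{\min}}\right)^{-1/2}-A_2,
\qquad a=(A_1-A_2)^+,
\end{equation*}
where $x^+=\max\{x,0\}$. On $(q_{\min},q_{\max}]$ the function $G$ decreases
continuously and strictly from $+\infty$ to $A_1-A_2$. The thresholds
$\theta_l<\theta_r$ are defined by $G(\theta_l)=B$ and $G(\theta_r)=a$, so that
$\theta_r=q_{\max}$ if $a>0$. The core is the interval $D=(\theta_l,\theta_r)$.

The model of \cite{Amigo2020} is $q_{n+1}=f(q_n)$, where $f:[0,B]\to[0,B]$ is given
by
\begin{equation}
f(q)=(1-w)q+wg(q),\qquad
g(q)=\begin{cases}
B & \text{if }0\leq q\leq\theta_l,\\
G(q) & \text{if }q\in D,\\
0 & \text{if }\theta_r\leq q\leq B.
\end{cases}
\label{model}
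\end{equation}
The model of \cite{Ranjan2004} is the case $\alpha=\beta=1$. Note that $g$ is
nonincreasing, and that $g>a$ on $D$. The mapping $f$ is continuous, except for a
jump at $\theta_r$ when $a>0$; its left limit there is
$f(\theta_r-)=(1-w)\theta_r+wa$. We also write
\begin{equation*}
w_0=\frac{\theta_r-\theta_l}{B-\theta_l}.
\end{equation*}
Thus $w\leq w_0$ means $f(\theta_l)\leq\theta_r$, and $w=w_0$ means
$f(\theta_l)=\theta_r$.

Being real analytic and unbounded on $(q_{\min},q_{\max})$, the function $G$ is
affine on no interval. Hence, whenever $f$ is monotonic or convex on a subinterval
of $D$, it is strictly so.

\section{Basic properties}
\label{sec-3}

\begin{proposition}
\label{PropFixed}
The mapping $f$ has a fixed point if and only if $A_1<A_2+q_{\max}$. The fixed
point $q^*$ is then unique, $q^*\in D$, $q^*>a$, and $f(q)-q$ has the sign of
$q^*-q$.
\end{proposition}

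\begin{proof}
The function $f(q)-q=w(g(q)-q)$ is strictly decreasing, positive on $[0,\theta_l]$
and negative on $[\theta_r,B]$. On $D$ it is continuous, with limits
$w(B-\theta_l)>0$ and $w(a-\theta_r)$ at the endpoints. So it has a zero if and
only if $a<\theta_r$, that is, $A_1<A_2+q_{\max}$. Lastly, $q^*=g(q^*)>a$.
\end{proof}

As in \cite{Amigo2020}, \emph{we assume from now on that $A_1<A_2+q_{\max}$}. Let
$s(q)$ be the slope of the secant through the fixed point,
\begin{equation*}
s(q)=\frac{f(q)-q^*}{q-q^*}\quad(q\neq q^*),\qquad s(q^*)=f'(q^*).
\end{equation*}

\begin{proposition}
\label{PropRatio}
If an orbit $(q_n)$ does not converge to $q^*$, then $\liminf s(q_n)\leq-1$. In
particular, the orbit jumps over $q^*$ infinitely often in each direction.
\end{proposition}

\begin{proof}
The orbit never hits $q^*$. Since $g$ is nonincreasing,
\begin{equation*}
\frac{q_{n+1}-q^*}{q_n-q^*}=s(q_n)=1-w+w\,\frac{g(q_n)-g(q^*)}{q_n-q^*}\leq1-w.
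\end{equation*}
If $\liminf s(q_n)>-1$, then $\limsup|s(q_n)|<1$ and the ratio test gives
$q_n\to q^*$, a contradiction. Each $n$ with $s(q_n)<0$ is a jump over $q^*$, and
consecutive jumps have opposite directions.
\end{proof}

\section{Global stability}
\label{sec-4}

We call $q^*$ a \emph{global attractor} if every orbit in $[0,B]$ converges to it,
and we call $D$ \emph{invariant} if $f(D)\subset D$. Proposition \ref{PropRatio}
will be applied twice, first to the orbits that avoid the core.

\begin{theorem}
\label{ThmTrap}
Let $D$ be invariant. Some orbit avoids $D$ forever if and only if
\begin{equation}
w=w_0\quad\text{and}\quad
B-\theta_l=(1-w)^k\bigl(B-(1-w)\theta_r\bigr)\ \text{ for some integer }k\geq0.
\label{cycle}
\end{equation}
Every such orbit lands on a cycle of period $k+2$ through $\theta_l$ and
$\theta_r$.
\end{theorem}

\begin{proof}
An orbit that avoids $D$ does not converge to $q^*$, so it jumps infinitely often
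from $[0,\theta_l]$ to $[\theta_r,B]$. But $f$ is strictly increasing on
$[0,\theta_l]$, and $f(\theta_l)\leq\theta_r$ by invariance and continuity. Hence
each of these jumps is $\theta_l\mapsto\theta_r$, and $w=w_0$. After a jump the
orbit moves to $(1-w)\theta_r$, which is below $\theta_r$ and so lies in
$[0,\theta_l]$. It then takes some $k\geq0$ steps in $[0,\theta_l]$ to return to
$\theta_l$. Each of them multiplies $B-q$ by $1-w$, which gives (\ref{cycle}).

Conversely, under (\ref{cycle}) the points $B-(1-w)^j(B-(1-w)\theta_r)$,
$0\leq j\leq k$, increase from $f(\theta_r)$ to $\theta_l$. Together with
$\theta_r$ they form a cycle outside $D$.
\end{proof}

\begin{remark}
\label{RemCycle}
Theorem 13 of \cite{Amigo2020} asserts that $q^*$ is a global attractor if $D$ is
invariant, $q^*$ attracts $D$, and $\theta_l+\theta_r\neq B$. For $w=w_0$, the
equality $\theta_l+\theta_r=B$ is precisely (\ref{cycle}) with $k=0$. If $a=0$, no
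other $k$ is possible, because invariance and continuity give
$f(\theta_r)\geq\theta_l$. So Theorem \ref{ThmTrap} proves that assertion except
when $a>0$ and (\ref{cycle}) holds with $k\geq1$. In that case the assertion is
false; see Example \ref{Ex1}.
\end{remark}

The second application concerns the orbits that stay to the left of the
discontinuity, if there is one. Put $J=[0,B]$ if $a=0$, and $J=[0,\theta_r)$ if
$a>0$. Then $D\subset J$, and $f|_J$ is continuous with slope $1-w$ on the outer
branches.

\begin{theorem}
\label{ThmAttract}
Every orbit contained in $J$ converges to $q^*$ under either of the hypotheses
\begin{description}
\item[(H1)] $f'\geq0$ on $(q^*,\theta_r)$,
\item[(H2)] $f'>-1$ on $D$.
\end{description}
\end{theorem}

\begin{proof}
Under (H1), $f$ is nondecreasing on $J\cap[q^*,B]$, so the orbit never jumps over
$q^*$ from right to left. Under (H2), extend $f|_J$, and with it $s|_J$,
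continuously to the compact interval $\overline{J}$. There $f(q)+q$ is strictly
increasing and $s(q^*)>-1$, so $s>-1$ everywhere, and $\min_{\overline{J}}s>-1$ by
compactness. In both cases Proposition \ref{PropRatio} gives convergence.
\end{proof}

\subsection{Monotonic and unimodal cases}
\label{subsec-41}

We say that $f|_D$ is \emph{unimodal with minimum at} $q_c\in D$ if $f$ decreases
on $(\theta_l,q_c]$ and increases on $[q_c,\theta_r)$. Cases (a), (b), (c) and (d)
below are Theorems 16(a), 16(b), 20 and 21 of \cite{Amigo2020}, respectively.

\begin{theorem}
\label{ThmMain}
Let $A_1<A_2+q_{\max}$, and suppose that one of the following holds.
\begin{description}
\item[(a)] $f|_D$ is increasing.
\item[(b)] $f|_D$ is decreasing, $f'>-1$ on $D$, and
$w\leq\min\bigl\{w_0,\frac{\theta_r-\theta_l}{\theta_r-a}\bigr\}$.
\item[(c)] $f|_D$ is unimodal with minimum at $q_c\leq q^*$, and $w\leq w_0$.
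\item[(d)] $f|_D$ is unimodal with minimum at $q_c>q^*$, $f'>-1$ on
$(\theta_l,q_c)$, and
$w\leq\min\bigl\{w_0,\frac{q^*-\theta_l}{q^*-a}\bigr\}$.
\end{description}
Then $D$ is invariant and every orbit starting in $D$ converges to $q^*$. Moreover,
$q^*$ is a global attractor, except precisely when $A_1>A_2$ and (\ref{cycle})
holds.
\end{theorem}

\begin{proof}
We have $f(\theta_l)\leq\theta_r$, in (a) because $f(\theta_l)<f(q^*)=q^*$, and
otherwise because $w\leq w_0$. If $\theta_l<q<q^*$, then, as $f|_D$ has no local
maximum,
\begin{equation*}
\theta_l<q<f(q)<\max\{f(\theta_l),f(q^*)\}\leq\theta_r.
\end{equation*}
If $q^*<q<\theta_r$, then $f(q)<q<\theta_r$ and
\begin{equation}
f(q)>\begin{cases}
f(q^*)=q^*>\theta_l & \text{in (a) and (c)},\\
f(\theta_r-)=\theta_r-w(\theta_r-a)\geq\theta_l & \text{in (b)},\\
(1-w)q^*+wa=q^*-w(q^*-a)\geq\theta_l & \text{in (d)}.
\end{cases}
\label{lower}
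\end{equation}
So $D$ is invariant. Cases (a) and (c) imply (H1), and cases (b) and (d) imply
(H2). By Theorem \ref{ThmAttract}, $q^*$ attracts $D$, and it attracts all of
$[0,B]$ if $A_1\leq A_2$. For $A_1>A_2$, apply Theorem \ref{ThmTrap}.
\end{proof}

\begin{remark}
Theorem 21 of \cite{Amigo2020} is split according to whether $a<q^*$ or
$a\geq q^*$. By Proposition \ref{PropFixed} only the first alternative occurs, so
(d) covers the whole theorem. The proof given there takes $f\circ f$ to be
increasing on $D$. In fact $f\circ f$ has a strict local maximum at $q_c$, since
$f(q_c)<q_c$. The argument above does not need that step.
\end{remark}

\subsection{Convex case}
\label{subsec-42}

The refinements in Theorems 23 and 24 of \cite{Amigo2020} require one more
inequality. Let $m=1-g'(q^*)$, so that $f'(q^*)=1-mw$.

\begin{theorem}
\label{ThmConvex}
If $f|_D$ is convex, then Theorem \ref{ThmMain} remains true with the hypothesis
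$f'>-1$ in (b) and (d) replaced by $f'(\theta_l+)\geq-1$, and with the bound on $w$
in (d) relaxed to
\begin{equation}
w\leq\min\left\{w_0,\ \frac{q^*-\theta_l+\frac1m(\theta_l-a)^+}{q^*-a}\right\}.
\label{relaxed}
\end{equation}
\end{theorem}

\begin{proof}
Strict convexity gives $f'>f'(\theta_l+)\geq-1$ on $D$. The second bound in (d) was
used only in (\ref{lower}), and it is unchanged unless $\theta_l>a$. So let
$\theta_l>a$ and $q^*<q<\theta_r$. The tangent at $q^*$ and the bound $g>a$ give
\begin{equation*}
f(q)>mwq^*-(mw-1)q,\qquad f(q)>(1-w)q+wa.
\end{equation*}
In case (d) we have $f'(q^*)\leq0$, so $mw\geq1$ and $m>1$. Multiply the first
inequality by $1-w$ and the second by $mw-1$, add, and divide by $w$. The terms in
$q$ cancel, and (\ref{relaxed}) yields
\begin{equation*}
(m-1)f(q)>mq^*-a-mw(q^*-a)\geq(m-1)\theta_l.
\end{equation*}
Hence $f(q)>\theta_l$, as required.
\end{proof}

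\section{Implementation of the criteria}
\label{sec-5}

In Theorem \ref{ThmMain} the bounds on $w$ serve only to keep the orbits in the
core. If convergence is all that is wanted, there is less to check.

\begin{corollary}
\label{Cor}
Let $A_1<A_2+q_{\max}$, and assume (H1) or (H2). Then $q^*$ is a global attractor
in each of the following cases:
\begin{description}
\item[(a)] $A_1\leq A_2$;
\item[(b)] $f<\theta_r$ on $[\theta_l,q^*]$.
\end{description}
Condition (b) holds whenever $w<w_0$ and $f|_D$ is monotonic or unimodal with a
minimum.
\end{corollary}

\begin{proof}
Case (a) is Theorem \ref{ThmAttract}. In case (b) the interval $[0,\theta_r)$ is
invariant, because $f\leq f(\theta_l)$ on $[0,\theta_l]$ and $f(q)\leq q$ for
$q\geq q^*$. Every orbit enters this interval, since $f(q)=(1-w)q$ outside it, and
Theorem \ref{ThmAttract} applies from then on. For the last claim, note that
$f\leq\max\{f(\theta_l),q^*\}<\theta_r$ on $[\theta_l,q^*]$.
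\end{proof}

\section{Examples}
\label{sec-6}

Both examples have $\alpha=\beta=1$, so they belong to the original RED model. The
first shows that the exception in Theorem \ref{ThmMain} occurs and is not excluded
by $\theta_l+\theta_r\neq B$.

\begin{example}
\label{Ex1}
Take $A_1=72$, $A_2=27$, $B=63$, $q_{\min}=29$, $q_{\max}=54$ and $w=1/2$. Then
$G(q)=360/\sqrt{q-29}-27$, $a=45$, $D=(45,54)$ and $w_0=1/2$. On $D$,
\begin{equation*}
-\frac{29}{32}<f'(q)=\frac12-\frac{90}{(q-29)^{3/2}}<-\frac{11}{50},
\end{equation*}
and $(\theta_r-\theta_l)/(\theta_r-a)=1$. So case (b) of Theorem \ref{ThmMain}
applies: $D$ is invariant and attracted to $q^*$. Also
$\theta_l+\theta_r=99\neq B$. Nevertheless $f$ has the cycle
$45\mapsto54\mapsto27\mapsto45$, which is (\ref{cycle}) with $k=1$.
\end{example}

The second shows that Corollary \ref{Cor} reaches settings in which the core is not
invariant.

\begin{example}
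Take $A_1=A_2=512$, $B=128$, $q_{\min}=0$ and $q_{\max}=25$. Then
$G(q)=2560/\sqrt{q}-512$, $D=(16,25)$, $w_0=9/112$, and $f'>1-21w$ on $D$. For
$9/112<w\leq2/21$ we have $f(\theta_l)>\theta_r$, so $D$ is not invariant. However,
(H2) holds, and $q^*$ is a global attractor by Corollary \ref{Cor}(a).
\end{example}

\section{Conclusion and outlook}
\label{sec-7}

The monotonic, unimodal and convex stability criteria of \cite{Amigo2020} follow
from the bound $s\leq1-w$ and the ratio test, together with a direct check that the
core is invariant (Theorems \ref{ThmMain} and \ref{ThmConvex}). Under these
criteria the only obstruction to global attraction is the cycle (\ref{cycle}),
which requires a discontinuous mapping and $w=w_0$. It disappears if the bound
$w\leq w_0$ is made strict. Hypotheses (H1) and (H2) are sufficient conditions
only, and we have not determined the full set of parameters for which $q^*$ is a
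global attractor. Since Proposition \ref{PropRatio} uses nothing about $g$ beyond
its monotonicity, the same approach can be tried on other drop laws.

\begin{thebibliography}{99}

\bibitem{Amigo2020} J.M. Amig\'{o}, G. Duran, A. Gim\'{e}nez,
O. Mart\'{\i}nez-Bonastre and J. Valero, Generalized TCP-RED dynamical model for
Internet congestion control, Commun. Nonlinear Sci. Numer. Simul. 82 (2020) 105075;
arXiv:2501.10473.

\bibitem{Amigo2021} J.M. Amig\'{o}, A. Gim\'{e}nez, O. Mart\'{\i}nez-Bonastre and
J. Valero, Internet congestion control: from stochastic to dynamical models,
Stoch. Dyn. 21(3) (2021); arXiv:2001.08482.

\bibitem{Borwein1991} D. Borwein and J. Borwein, Fixed point iterations for real
functions, J. Math. Anal. Appl. 157 (1991) 112--126.

\bibitem{Cull2005} P. Cull, Convergence of iterations, in: Computer Aided Systems
Theory -- EUROCAST 2005, Lecture Notes in Computer Science 3643, Springer, 2005.

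\bibitem{Fisher1979} M.E. Fisher, B.S. Goh and T.L. Vincent, Some stability
conditions for discrete-time single species models, Bull. Math. Biol. 41 (1979)
861--875.

\bibitem{Floyd1993} S. Floyd and V. Jacobson, Random early detection gateways for
congestion avoidance, IEEE/ACM Trans. Netw. 1 (1993) 397--413.

\bibitem{Hillam1975} B.P. Hillam, A generalization of Krasnoselski's theorem on the
real line, Math. Mag. 48 (1975) 167--168.

\bibitem{Khandani2022} H. Khandani, Some extensions of Krasnoselskii's fixed point
result for real functions, arXiv:2209.03247 (2022).

\bibitem{Krasnoselskii1955} M.A. Krasnoselskii, Two remarks on the method of
successive approximations, Uspekhi Mat. Nauk 10 (1955) 123--127.

\bibitem{Ranjan2004} P. Ranjan, E.H. Abed and R.J. La, Nonlinear instabilities in
TCP-RED, IEEE/ACM Trans. Netw. 12 (2004) 1079--1092.

\end{thebibliography}

\end{document}
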